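\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\ee}{{\rm e}}
\newcommand{\ii}{{\rm i}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Uniform Random Sampling of Bandlimited Fields on the Circle:
The Limiting Eigenvalue Density Is Smooth and Positive Away from Zero}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a one-dimensional field with $2M+1$ harmonics is recovered from $r$
sensors at independent uniform locations, stability is governed by the
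eigenvalues of a random Toeplitz matrix. Nordio, Chiasserini and Viterbo
computed the moments of their limiting law for $(2M+1)/r\to\beta$, and
assumed that this law has a density. We prove that, for every $\beta>0$, its
restriction to $(0,\infty)$ has a density, which is infinitely
differentiable, strictly positive, and at most $(1+1/\beta)/x$. The proof of
smoothness combines a displacement of the sensors that raises all eigenvalues
near a given level with a reciprocity law for the lattice point counts behind
the moments. The behavior at the origin is not addressed.
\end{abstract}

\section{Introduction}

A sensor network that monitors a physical quantity rarely samples it on a
regular grid. A bandlimited field can still be recovered by least squares,
but the sensitivity to noise and rounding then depends on the eigenvalues of
a matrix $T$ determined by the sensor locations. For a large, randomly
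deployed network, the natural object of study is the limiting distribution of
these eigenvalues.

The main analytic result of Nordio, Chiasserini and Viterbo~\cite{NCV} is a
formula for the moments of this distribution. It was meant as a step toward
the probability density function (pdf) $f_\beta$, where $\beta$ is the number
of harmonics per sensor. The moment formula does not show that a pdf exists.
Nor does it tell whether the oscillations in the histograms of~\cite{NCV}
become singularities or gaps in the limit. We therefore ask: {\em does the
law with these moments have a density, and how regular is it?}

We work in the setting of~\cite{NCV}, namely one dimension and independent
uniform locations. For every $\beta>0$ we prove the following.
\begin{enumerate}
\item[{\em (i)}] On $(0,\infty)$ the limiting law is absolutely continuous,
with an explicit bound on its density $f_\beta$.
\item[{\em (ii)}] The density is infinitely differentiable on $(0,\infty)$,
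with Gevrey bounds on its derivatives. This is the main result.
\item[{\em (iii)}] The density is strictly positive at every $x>0$.
\end{enumerate}
We make no claim about the mass at $0$, or about the power law near $0$
observed numerically in~\cite{NCV}.

\section{Related work}

The moment formula was extended to multidimensional fields in~\cite{NCV2}.
Ryan and Debbah~\cite{RD} extended it to nonuniform locations and showed that
the limit has unbounded support. Tucci and Whiting~\cite{TW1} proved that the
moments determine a unique limiting measure. They also estimated the extreme
eigenvalues~\cite{TW1,TW2}, and Boedihardjo and Dykema~\cite{BD} found the
$*$-moments of square Vandermonde matrices. We know of no earlier published
proof that the limiting measure has a density on any interval.

The closest regularity result concerns a different ensemble. For symmetric
Toeplitz matrices with independent entries, Sen and Vir\'ag~\cite{SV}
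obtained a bounded limiting density by spectral averaging. That method, like
Wegner's upper and lower bounds for the Anderson model~\cite{Wegner}, needs
random parameters in which the matrix is monotone. Here only the locations
are random, and a monotone direction has to be constructed.

Several ideas come from elsewhere. Vector fields that move eigenvalues
monotonically were used for random Schr\"odinger operators by Klopp and
coauthors (see~\cite{KLNS}), and Lemma~\ref{lem:mono} has the form of a Mourre
estimate~\cite{Mourre}. Deforming the random variables into the complex plane
is a classical route to regularity of a density of states~\cite{CFS}. Treating
an expected trace as a polynomial in the inverse dimension is the method of
Chen, Garza-Vargas, Tropp and van Handel~\cite{CGTV}. Its sequel~\cite{CGV}
uses the symmetry $n\to-n$ and an interpolation inequality of the kind that
opens Appendix~\ref{app:extra}. The rest of that appendix quantifies the
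classical fact that a nonzero entire function of exponential type cannot
decay exponentially on the real line~\cite{Boas}.

\section{Random sampling of band-limited signals}

Let $n=2M+1$ and let $t_1,\ldots,t_r$ be independent and uniform on $[0,1)$.
Least squares recovery of $\sum_{|k|\le M}a_k\ee^{2\pi\ii kt}$ from its
values at these points leads to a linear system with matrix
\[
T=FF^\dagger,\qquad F_{kq}=r^{-1/2}\ee^{2\pi\ii kt_q},
\qquad |k|\le M,\quad 1\le q\le r .
\]
As $n\to\infty$ with $n/r\to\beta\in(0,\infty)$, the mean eigenvalue
distribution of $T$ converges weakly to a probability measure $\mu_\beta$ on
$[0,\infty)$~\cite[Theorem~4]{TW1}. It is determined by the moments found
in~\cite{NCV},
\begin{equation}\label{eq:moments}
\int\lambda^p\dd\mu_\beta(\lambda)=\sum_\tau v(\tau)\beta^{p-|\tau|}.
\end{equation}
Here $\tau$ runs over the partitions of $\{1,\ldots,p\}$, $|\tau|$ is the
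number of blocks, and $v(\tau)$ is the volume of a polytope. Let $F_\beta$ be
the distribution function of $\mu_\beta$.

\begin{theorem}\label{thm:main}
For every $\beta>0$, the restriction of $\mu_\beta$ to $(0,\infty)$ has a
density $f_\beta$ with the following properties.
\begin{enumerate}
\item[(i)] $xf_\beta(x)\le 1/\beta+F_\beta(x)$ for all $x>0$.
\item[(ii)] $f_\beta\in C^\infty(0,\infty)$. For every compact
$J\subset(0,\infty)$ there is $C=C(\beta,J)$ such that
\[
\sup_J|f_\beta^{(k)}|\le C^{k+1}(k!)^{101},\qquad k=0,1,2,\ldots
\]
\item[(iii)] $f_\beta(x)>0$ for all $x>0$. In particular, $\mu_\beta$ has
support $[0,\infty)$.
\end{enumerate}
\end{theorem}

The exponent $101$ has not been optimized.

For the proof we rescale the locations to $x_j=nt_j$ on the circle
$\RR/n\ZZ$, where the sensors have density $\rho=1/\beta$. Distances are
measured on this circle, and $n$ is always odd. Let $V$ have the columns
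$\mathbf v(x_j)$, where
$\mathbf v(x)=n^{-1/2}(\ee^{2\pi\ii kx/n})_{|k|\le M}$. Put
\[
A=VV^\dagger=\frac rnT,\qquad K=V^\dagger V,\qquad
K_{jk}=S(x_j-x_k),\qquad S(x)=\frac{\sin\pi x}{n\sin(\pi x/n)} .
\]
The matrices $A$ and $K$ have the same nonzero eigenvalues, and
$\mathbf v(0),\ldots,\mathbf v(n-1)$ is an orthonormal basis. Let $\nu$ be
the limiting law for $A$, and let
\[
N(E)=\nu((E,\infty))=1-F_\beta(\beta E).
\]
Adding a sensor is a rank-one change of $A$. Hence $\nu$ is also the limit
when the sensors form a Poisson process of intensity $\rho$. We use this
Poisson model everywhere except in Section~\ref{sec:upper}.

\section{The random matrix approach: moving the sensors}

Fix $0<E_1<E_2$ and a level $E\in[E_1,E_2]$. In this section the positive
constants $c,C$ depend only on $\rho,E_1,E_2$, and may change from line to
line.

\subsection{A bounded matrix with the same eigenvalue count}

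We generate the sensors in two steps. Take a Poisson process $(y_j)$ of
intensity $\rho$ on $[0,n)$ and independent standard Gaussian variables
$g_j$, and set
\begin{equation}\label{eq:jitter}
x_j=y_j+\frac{\epsilon}{\pi}\arctan g_j .
\end{equation}
The constant $\epsilon\in(0,1/8)$ is fixed in Lemma~\ref{lem:mono} below.
Modulo $n$, the $x_j$ again form a Poisson process of intensity $\rho$, and
$|x_j-y_j|<\epsilon/2$.

Sensor $j$ belongs to the {\em cell} $a_j=\lfloor y_j\rfloor$ and has
{\em offset} $h_j=x_j-a_j$, so that $|h_j|\le2$. Let $r_a$ be the number of
sensors in cell $a$. The contents of the cells are independent and have a
common law that does not depend on $n$. Define
\[
W=\diag(\sqrt{r_{a_j}}),\qquad H=W^{-1}(K-E)W^{-1}.
\]
By Sylvester's law of inertia, $H$ has as many positive eigenvalues as $K$
has eigenvalues above $E$.

With the cells fixed, $H$ is an entire function of the offsets, and for
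complex offsets
\begin{equation}\label{eq:norm}
\|H\|\le \ee^{2\pi\max_j|h_j|}+|E| .
\end{equation}
To see this, let $V_0$ have the columns $\mathbf v(a_j)$. Then
$V_0W^{-2}V_0^\dagger$ is an orthogonal projection, and
\[
VW^{-1}=\sum_{p\ge0}\frac1{p!}\diag(2\pi\ii k/n)^p\,V_0W^{-1}\diag(h_j)^p .
\]
Thus $\|VW^{-1}\|\le\ee^{\pi\max|h_j|}$, and \eqref{eq:norm} follows from
$K=V(-x)^{\rm T}V(x)$.

We study the function
\[
\psi_n(t,E)=\frac1n\EE\Tr\exp\bigl(-t(H^2-\ii H)\bigr),\qquad t\ge0,
\]
which satisfies $|\psi_n|\le\rho$.

\subsection{A displacement that raises the eigenvalues}

If sensor $j$ moves with velocity $b_j$, the derivative of $K$ is the real
symmetric matrix
\[
B_{jk}=(b_j-b_k)S'(x_j-x_k).
\]
Let $\gamma(x)=\frac\pi n\cot\frac{\pi x}n$ and
$d(x)=\frac\pi n/\sin\frac{\pi x}n$. Then $|\gamma|\le|d|$ and
$d'=-\gamma d$, and $1/|x|\le|d(x)|\le\pi/(2|x|)$ for $0<|x|\le n/2$. We
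shall see that the velocities $\gamma(x_j)$ raise the eigenvalues apart from
a negative term of rank two. Two clusters of sensors moving away from each
other compensate for this term.

\begin{lemma}\label{lem:mono}
Let $m=\lceil E_2\rceil$. There is $\epsilon\in(0,1/8)$, depending only on
$E_1,E_2$, such that the following holds for $n\ge1/\epsilon$. Suppose that
the sensors, with $|x_j|\le n/2$, split into sets $Y_+,Y_-,O$, where $Y_\pm$
consists of $m$ sensors within $\epsilon$ of $\pm1/4$ and
$\sum_{j\in O}d(x_j)^2\le\epsilon^2$. Let $b_j=\pm1$ on $Y_\pm$ and
$b_j=\gamma(x_j)/216$ on $O$. Then
\[
B\ \ge\ c\,\Gamma-C(K-E)\Gamma(K-E),\qquad
\Gamma=\diag\bigl((1+|x_j|)^{-2}\bigr).
\]
\end{lemma}

\begin{IEEEproof}
The constants in this proof do not depend on $\epsilon$. Let $u$ be a real
vector, $e=(K-E)u$ and $Y=Y_+\cup Y_-$. Write $d_j=d(x_j)$,
$\gamma_j=\gamma(x_j)$, and
\begin{gather*}
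\alpha=\alpha_1+\ii\alpha_2=\sum_Ou_jd_j\ee^{\ii\pi x_j},\qquad
Q^2=\sum_Od_j^2u_j^2,\\
Z=\|u_Y\|+|\alpha|+Q,\qquad R^2=\|e_Y\|^2+\sum_Od_j^2e_j^2,\qquad
\Delta=\epsilon Z+R .
\end{gather*}
By the Cauchy--Schwarz inequality, $\sum_O|u_j|d_j^2\le\epsilon Q$.

{\em Pairs in $O$.} The addition formulas, and the derivative of
$n\sin(\pi x/n)S(x)=\sin\pi x$, give
\begin{align*}
(\gamma_j-\gamma_k)K_{jk}&=-\tfrac1\pi d_jd_k\sin\pi(x_j-x_k),\\
(\gamma_j-\gamma_k)S'(x_j-x_k)&=
\tfrac12\bigl[d_j^2+d_k^2-(\gamma_j-\gamma_k)^2\bigr]K_{jk}
-d_jd_k\cos\pi(x_j-x_k).
\end{align*}
Multiply the second identity by $u_ju_k$ and sum over $O\times O$. The last
term gives $-|\alpha|^2$. By the first identity, the term containing
$(\gamma_j-\gamma_k)^2$ gives $O(\epsilon Q|\alpha|)$. For the remaining term
use $\sum_{k\in O}K_{jk}u_k=Eu_j+e_j+O(\|u_Y\|)$. We obtain
\begin{equation}\label{eq:OO}
\sum_{j,k\in O}u_jB_{jk}u_k=\frac{EQ^2-|\alpha|^2}{216}+O(Z\Delta).
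\end{equation}

{\em The equations on $Y$.} Let $\phi(x)=\sum_Ou_jS(x-x_j)$ for $|x|\le1$.
We have $S(x-x_j)=\frac1\pi d(x_j-x)\sin\pi(x_j-x)$, where
$d(x_j-x)=d_j+O(d_j^2)$ and $d'(x_j-x)=O(d_j^2)$. Hence
\begin{equation}\label{eq:field}
\phi(x)=\tfrac1\pi(\alpha_2\cos\pi x-\alpha_1\sin\pi x)+O(\epsilon Q),
\qquad
\phi'(x)=-\alpha_2\sin\pi x-\alpha_1\cos\pi x+O(\epsilon Q).
\end{equation}
Also $S(1/2)=2/\pi+O(\epsilon)$ and $S'(1/2)=-4/\pi+O(\epsilon)$. Put
$p_\pm=\sum_{Y_\pm}u_j$. For $j\in Y_\pm$, the definition of $e_j$ gives
\begin{equation}\label{eq:onY}
Eu_j=p_\pm+\frac2\pi p_\mp+\frac{\alpha_2\mp\alpha_1}{\pi\sqrt2}+O(\Delta).
\end{equation}
Let $p=(p_++p_-)/\sqrt2$, $q=(p_+-p_-)/\sqrt2$ and
$\vartheta=\pi(1-E/m)\in[0,\pi]$. Average \eqref{eq:onY} over each cluster,
then add and subtract. This yields
\begin{equation}\label{eq:alpha}
\alpha_2=-(\vartheta+2)p+O(\Delta),\qquad
\alpha_1=(\vartheta-2)q+O(\Delta).
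\end{equation}
In particular, $|\alpha|^2\le27(p^2+q^2)+O(Z\Delta)$.

{\em Pairs meeting $Y$.} Since $S'(x_j-x_k)=O(|d_k|)$ for $j\in Y$ and
$k\in O$, these pairs contribute
\[
-\frac{16}\pi p_+p_-+2\sum_Yb_ju_j\phi'(x_j)+O(Z\Delta)
=-\frac8\pi(p^2-q^2)-2(\alpha_2p+\alpha_1q)+O(Z\Delta)
\]
to $u^{\rm T}Bu$, by \eqref{eq:field}. By \eqref{eq:alpha}, this equals
\[
2\Bigl(2-\frac4\pi+\vartheta\Bigr)p^2
+2\Bigl(2+\frac4\pi-\vartheta\Bigr)q^2+O(Z\Delta).
\]
Both coefficients exceed $1/4$, because $2+4/\pi-\pi>1/8$. Adding
\eqref{eq:OO}, we find
\[
u^{\rm T}Bu\ge\tfrac18(p^2+q^2)+\tfrac{E}{216}Q^2-CZ(\epsilon Z+R).
\]
Equations \eqref{eq:onY} and \eqref{eq:alpha} also give
$Z\le C(|p|+|q|+Q+\epsilon Z+R)$. For small $\epsilon$ it follows that
$u^{\rm T}Bu\ge cZ^2-CR^2$. Finally, $Z^2\ge u^{\rm T}\Gamma u$ and
$R^2\le Ce^{\rm T}\Gamma e$.
\end{IEEEproof}

We now superpose translates of this displacement. It is essential that both
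the gain $c_1$ and the mean square velocity in the next lemma are controlled
by constants, with no logarithmic loss. Put $\ell=\lfloor n^{1/100}\rfloor$.

\begin{lemma}\label{lem:global}
For large $n$, outside a set of configurations $(y_j)$ of probability at most
$C\ee^{-c\ell}$, we have $r\le Cn$ and there are smooth velocities
$b_j=b_j(x_j)$, defined for $|x_j-y_j|\le\epsilon/2$, with the following
properties. For all such $(x_j)$,
\begin{equation}\label{eq:mourre}
W^{-1}BW^{-1}\ge c_1-C\ell^8H^2,
\end{equation}
where $c_1>0$ is a constant. The numbers $\bar b_j=\sup(|b_j|+|b_j'|)$
satisfy $\max_j\bar b_j\le C\ell^8$ and $\sum_j\bar b_j^2\le Cn$.
\end{lemma}

\begin{IEEEproof}
Call $w\in\ZZ/n\ZZ$ {\em paired} if the points $y_j$ at distance less than
$1$ from $w$ consist of $m$ points within $\epsilon/2$ of $w+1/4$ and $m$
points within $\epsilon/2$ of $w-1/4$. Put
\[
\Sigma_k(w)=\sum_{1\le|y_j-w|\le k}|y_j-w|^{-2},\qquad
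\epsilon'=\epsilon^2/30 .
\]
Call $w$ {\em marked} if it is paired and $\Sigma_\ell(w)\le2\epsilon'$. Let
$D_a$ be one plus the distance from $a$ to the nearest marked site, with
$D_a=\infty$ if there is none.

For every $k$, the probability that $w$ is paired and
$\Sigma_k(w)\le\epsilon'$ is at least a constant $p_0>0$. Indeed, we can
require that no further point lies within a large fixed distance of $w$, and
apply Markov's inequality to the rest of the sum. Moreover,
\[
\EE\,\ee^{k(\Sigma_\infty-\Sigma_k)}
\le\exp\Bigl(2\rho\int_k^\infty(\ee^{k/x^2}-1)\dd x\Bigr)\le\ee^{4\rho},
\]
so that $\PP(\Sigma_\infty-\Sigma_k>\epsilon')\le C\ee^{-\epsilon'k}$. The
sites $a+3ki$, $0\le i<k$, have disjoint $k$-neighborhoods. Hence
\begin{equation}\label{eq:tail}
\PP(D_a>3k^2)\le(1-p_0)^k+Ck\ee^{-\epsilon'k},\qquad 1\le k\le\ell .
\end{equation}

We claim that, with probability at least $1-C\ee^{-c\ell}$,
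\begin{equation}\label{eq:good}
\max_ar_a\le\ell,\quad\max_aD_a\le3\ell^2,\quad
\max_w(\Sigma_\infty-\Sigma_\ell)(w)\le\epsilon',\quad
\sum_ar_a^4D_a^{16}\le Cn .
\end{equation}
The first three bounds follow from union bounds. For the last, consider
$\sum_a\min(r_a,\ell)^4\min(D_a,3\ell^2)^{16}$. Its mean is $O(n)$ by
\eqref{eq:tail}, and changing the contents of one cell changes it by
$O(\ell^{38})$. By the bounded differences inequality, it exceeds its mean by
$n$ with probability at most $\exp(-cn/\ell^{76})$. This proves the claim.

Assume \eqref{eq:good}; then $r\le Cn$. At a marked site $w$, the sensors
outside the two clusters satisfy
$\sum d(x_j-w)^2\le\pi^2\Sigma_\infty(w)\le\epsilon^2$. So
Lemma~\ref{lem:mono}, translated by $w$, applies to all admissible $(x_j)$.
Denote its velocities and weight matrix by $b^{(w)}$ and $\Gamma_w$. Choose
for each cell $a$ a nearest marked site $w(a)$, and set
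\[
\omega_w=\sum_{a:\,w(a)=w}r_aD_a^2,\qquad b=\sum_w\omega_wb^{(w)} .
\]
Then $\omega_w\le C\ell^7$ and $cW^2\le\sum_w\omega_w\Gamma_w\le C\ell^7$.
Hence $B\ge c_1W^2-C\ell^7(K-E)^2$. This gives \eqref{eq:mourre}, since
$W^{-1}(K-E)^2W^{-1}=HW^2H\le\ell H^2$.

For a sensor $j$ in cell $a$,
\[
\bar b_j\le\tilde b_a:=\Bigl|\sum_{w\ne a}\omega_w\gamma(a-w)\Bigr|
+C\sum_w\frac{\omega_w}{(1+|a-w|)^2}\le C\ell^7\log n\le C\ell^8 .
\]
The kernel $\gamma$ is the periodization of $1/a$. M.~Riesz's theorem on the
discrete Hilbert transform therefore gives $\|\tilde b\|_4\le C\|\omega\|_4$,
uniformly in $n$. Since $\sum_{a:w(a)=w}D_a^{-2}\le C$, Jensen's inequality
gives $\|\omega\|_4^4\le C\sum_ar_a^4D_a^{16}\le Cn$. Thus
$\sum_j\bar b_j^2\le(\sum_ar_a^2)^{1/2}\|\tilde b\|_4^2\le Cn$.
\end{IEEEproof}

\subsection{Decay in a finite network}

\begin{proposition}\label{prop:decay}
If $t^2\le n^{1.01}$, then $|\psi_n(t,E)|\le C\ee^{-ct^2/n}$.
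\end{proposition}

\begin{IEEEproof}
We may assume that $n$ is large. The trace in $\psi_n$ is at most $r$ in
modulus. By the Cauchy--Schwarz inequality, the configurations excluded in
Lemma~\ref{lem:global} contribute $O(\ee^{-c\ell})$, which suffices since
$t^2/n\le2\ell$. Fix any other $(y_j)$. The trace is a holomorphic function
of the $g_j$ in the strips $|\im g_j|<1$.

Let $\chi$ be smooth, with $0\le\chi\le1$, $|\chi'|\le1$, $\chi(g)=1$ for
$|g|\le\ell^5$, and $\chi(g)=0$ for $|g|\ge2\ell^5$. Let $\theta=c_2t/n$,
where $c_2\in(0,1]$ is chosen below. Note that $\theta\ell^{36}\to0$ and
$t\theta\le2\ell$. By Cauchy's theorem we may replace the line of integration
of each $g_j$ by
\[
g\mapsto g+\ii\theta s_j(g),\qquad
s_j(g)=\frac\pi\epsilon(1+g^2)\chi(g)\,b_j(x_j(g)),
\]
with $x_j(g)$ as in \eqref{eq:jitter}. The quantity $|s_j|+|s_j'|$ is at most
$C\bar b_j(1+g^2)$, and also at most $C\ell^{18}$. The modulus of the
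Gaussian measure is therefore multiplied by
\[
\ee^{\theta^2s_j^2/2}|1+\ii\theta s_j'|
\le\min\bigl(2,\,1+C\theta^2\bar b_j^2(1+g^2)^2\bigr).
\]
So the product measure has total variation at most $\ee^{C\theta^2n}$.

The deformed locations are
$\tilde x_j=x_j+\ii\theta\chi(g_j)b_j+O(\theta^2\ell^{36})$. Let $\tilde H$ be
the corresponding matrix, and let $\tilde Hu=\lambda u$ with $\|u\|=1$. By
\eqref{eq:norm} and Cauchy's estimates, $\|\tilde H-H\|\le C\theta\ell^8$.
Hence
\begin{equation}\label{eq:rough}
|\im\lambda|\le C\theta\ell^8,\qquad\|Hu\|\le|\re\lambda|+C\theta\ell^8 .
\end{equation}

If all $|g_j|\le\ell^5$, then
$\tilde H=H+\ii\theta W^{-1}BW^{-1}+O(\theta^2\ell^{36})$ in norm. From
$\lambda=u^\dagger\tilde Hu$, \eqref{eq:mourre} and \eqref{eq:rough}, we get
\[
\re(\lambda^2-\ii\lambda)=(\re\lambda)^2-(\im\lambda)^2+\im\lambda
\ge(1-C\theta\ell^8)(\re\lambda)^2+c_1\theta-C\theta^2\ell^{36}
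\ge\frac{c_1\theta}2 .
\]
In this region the trace is at most $r\ee^{-c_1t\theta/2}$ in modulus.

The remaining region has total variation at most
$4r\ee^{-\ell^{10}/2+C\theta^2n}$, and there the trace is at most
$r\ee^{C\ell^9}$ by \eqref{eq:rough}. Its contribution is $O(\ee^{-\ell})$.
Since $r\le Cn$, we conclude that
$|\psi_n|\le C\ee^{-c_1t\theta/2+C\theta^2n}+C\ee^{-c\ell}$. It remains to
take $c_2$ small.
\end{IEEEproof}

\subsection{Dependence on the network size}

Proposition~\ref{prop:decay} by itself says nothing as $n\to\infty$ with $t$
fixed. To pass to this limit we refine the counting argument behind
\eqref{eq:moments}. Indices are read cyclically, so that $\xi_{k+1}=\xi_1$.

\begin{lemma}\label{lem:even}
Let $\tau$ be a partition of $\{1,\ldots,k\}$, let $(m_P)_{P\in\tau}$ be
integers, and let $\phi$ be a polynomial of degree at most $D$ in $k$
variables. Let $\Xi_n$ be the set of $\xi\in\frac1n\{-M,\ldots,M\}^k$ such
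that
\begin{equation}\label{eq:constraints}
\sum_{i\in P}(\xi_i-\xi_{i+1})=m_P\qquad\text{for all }P\in\tau .
\end{equation}
Then $n^{-(k-|\tau|+1)}\sum_{\xi\in\Xi_n}\phi(\xi)$ is an even polynomial in
$1/n$, of degree at most $k+D$.
\end{lemma}

The proof is in Appendix~\ref{app:even}.

\medskip
\noindent{\bf Example:} Let $\tau=\{\{1,3\},\{2,4\}\}$, $m_P=0$ and $\phi=1$.
The constraint $\xi_1+\xi_3=\xi_2+\xi_4$ has $(2n^3+n)/3$ solutions, so the
polynomial is $\frac23+\frac1{3n^2}$. Its constant term is the coefficient
$v(\tau)$ in \eqref{eq:moments}.
\medskip

\begin{proposition}\label{prop:poly}
The mean eigenvalue counting measure of $H$, divided by $n$, converges weakly
to a compactly supported measure $\sigma_E$ of mass $\rho$. For each $t\ge1$
there is an even polynomial $P_t$ of degree at most $Ct$ such that
\[
|\psi_n(t,E)-P_t(1/n)|\le C\ee^{-t}\qquad\text{for all odd }n\ge1 .
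\]
\end{proposition}

\begin{IEEEproof}
Let $H(z)$ be $H$ with all offsets multiplied by $z\in\mathbb C$. We claim
that the coefficient of $z^D$ in $\frac1n\EE\Tr H(z)^p$ is an even polynomial
in $1/n$ of degree at most $p+D$.

Expand $(W^{-1}KW^{-1}-EW^{-2})^p$. The term without $K$ contributes a
constant independent of $n$. By cyclicity, every other trace is a power of
$-E$ times $\Tr(A_{e_1}\cdots A_{e_k})$, where $1\le k\le p$, $e_i\ge1$, and
\[
(A_e)_{\xi\xi'}=\frac1n\sum_{a=0}^{n-1}\ee^{2\pi\ii a(\xi-\xi')}
X_{a,e}(z(\xi-\xi')),\qquad
X_{a,e}(s)=\sum_{j:\,a_j=a}r_a^{-e}\ee^{2\pi\ii h_js}.
\]
Here $\xi,\xi'\in\frac1n\{-M,\ldots,M\}$. Joint cumulants add over the
independent cells. The sum over $a$ gives a factor $n$ if the total frequency
is an integer, and $0$ otherwise. The moment--cumulant formula thus yields
\[
\frac1n\EE\Tr(A_{e_1}\cdots A_{e_k})
=\sum_\tau\sum_{(m_P)}n^{-(k-|\tau|+1)}\sum_{\xi\in\Xi_n}
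\prod_{P\in\tau}\kappa_P(z\xi).
\]
In this formula $|m_P|\le k$, and $\kappa_P(\xi)$ is the joint cumulant of
$X_{0,e_i}(\xi_i-\xi_{i+1})$, $i\in P$. The functions $\kappa_P$ are entire
and do not depend on $n$. The coefficient of $z^D$ in their product is a
polynomial of degree at most $D$ in $\xi$, so Lemma~\ref{lem:even} proves the
claim.

By \eqref{eq:norm}, the Taylor series in $z$ converge at $z=1$ uniformly in
$n$. Hence all moments converge as $n\to\infty$. Since $\|H\|\le C$, the
measure $\sigma_E$ exists.

Now consider $\frac1n\EE\Tr\exp(t(\ii zH(z)-z^2H(z)^2))$. This entire
function equals $\psi_n(t,E)$ at $z=1$, and is at most $\rho\ee^{Ct}$ in
modulus on $|z|=2$. By the claim, its coefficient of $z^D$ is an even
polynomial in $1/n$ of degree at most $D$. Let $P_t$ be the sum of these
polynomials over $D\le C't$, with $C'$ large. Cauchy's estimates bound the
remainder by $C\ee^{-t}$.
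\end{IEEEproof}

\section{Regularity of the eigenvalue pdf}

We now prove the three parts of Theorem~\ref{thm:main}.

\subsection{Existence and upper bound}\label{sec:upper}

Let $s>1$ and take a larger network with $n'/n\to s$ and $r'/r\to s$. The
$n\times r$ matrix $(\ee^{2\pi\ii kt_q})$ is a submatrix of the corresponding
$n'\times r'$ matrix. Each added row or column raises the number of singular
values above $\sqrt{nE}$ by at most one. Taking expectations and passing to
the limit gives
\[
sN(E/s)\le N(E)+(s-1)(1+\rho)
\]
whenever $E$ and $E/s$ are continuity points of $N$. Since $N$ is monotone,
it is locally Lipschitz on $(0,\infty)$, and $-EN'(E)\le1+\rho-N(E)$ wherever
$N$ is differentiable. This is the bound in part~(i). It holds at every point
once part~(ii) is proved.

\subsection{Smoothness}

The next lemma transfers decay from finite $n$ to $n=\infty$. It is proved in
Appendix~\ref{app:extra}.

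\begin{lemma}\label{lem:extra}
Let $c_0>0$, let $q$ be an integer, and let $1\le U\le q$. Let $P$ be an even
complex polynomial of degree at most $q$. Suppose that $|P(1/n)|\le1$ for all
odd $n\ge1$, and that $|P(1/n)|\le\ee^{-c_0q^2/n}$ for all odd $n\ge q^2/U$.
Then $|P(0)|\le C\ee^{-cU}$, where $c,C>0$ depend only on $c_0$.
\end{lemma}

Let $t\ge1$ and $U=t^{0.01}$, and choose an integer $q$ with
$\max(t,\deg P_t)\le q\le Ct$. If $n\ge q^2/U$, then $n\ge t^{1.99}$, and so
$t^2\le n^{1.01}$. By Propositions~\ref{prop:decay} and~\ref{prop:poly}, a
fixed multiple of $P_t$ satisfies the hypotheses of Lemma~\ref{lem:extra},
with $c_0$ independent of $t$ and $E$. Hence the limit
\[
\psi(t,E)=\lim_{n\to\infty}\psi_n(t,E)
=\int\ee^{-t(\lambda^2-\ii\lambda)}\dd\sigma_E(\lambda)
\]
satisfies
\begin{equation}\label{eq:psi}
|\psi(t,E)|\le C\exp(-ct^{0.01}),\qquad t\ge0,\quad E\in[E_1,E_2].
\end{equation}

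Letting $t\to\infty$ shows that $\sigma_E(\{0\})=0$. By weak convergence and
the law of inertia, $\sigma_E((0,\infty))=N(E)$. For real $\lambda$,
\[
\int_0^\infty\ee^{-t\lambda^2}\frac{\sin t\lambda}t\dd t
=\frac\pi2\,{\rm sgn}\,\lambda-\arctan\lambda,
\]
and the partial integrals are uniformly bounded. Dominated convergence gives
\begin{equation}\label{eq:inversion}
\pi N(E)=\frac{\pi\rho}2+\int\arctan\lambda\dd\sigma_E(\lambda)
+\int_0^\infty\im\psi(t,E)\frac{\dd t}t .
\end{equation}

It remains to differentiate in $E$. A complex change of $E$ by $\zeta$
changes $H$ by at most $|\zeta|$ in norm. Therefore
$\frac1n\EE\Tr\arctan H$ and, for $0<t\le1$, $(\psi_n(t,E)-\rho)/t$ are
holomorphic and uniformly bounded in a fixed complex neighborhood of
$[E_1,E_2]$. By Vitali's theorem, the first integral in \eqref{eq:inversion}
and the part $t\le1$ of the second are real analytic in $E$.

Let $t\ge1$. For real $E$, the Hermitian part of $H^2-\ii H$ is nonnegative.
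For complex $E$ within $1/t$ of $[E_1,E_2]$ it is at least $-C/t$, and so
$|\psi_n(t,E)|\le C$. Thus $\psi(t,\cdot)$ extends holomorphically to this
neighborhood, with the same bound. Fix a compact subinterval of $(E_1,E_2)$.
Apply the two-constants theorem, with \eqref{eq:psi} on the real diameter, to
the two halves of a disk of radius $c/t$ centered in this subinterval. It
shows that \eqref{eq:psi} persists, with other constants, on the disk of half
the radius. By Cauchy's estimates,
\[
|\partial_E^k\psi(t,E)|\le C^{k+1}k!\,t^k\exp(-ct^{0.01}).
\]
We may therefore differentiate \eqref{eq:inversion} under the integral any
number of times. Since
$\int_1^\infty t^{k-1}\exp(-ct^{0.01})\dd t\le C^{k+1}(k!)^{100}$, we obtain
$|N^{(k)}|\le C^{k+1}(k!)^{101}$. As $E_1,E_2$ were arbitrary and
$f_\beta(x)=-N'(x/\beta)/\beta$, part~(ii) follows.

\subsection{Positivity}

Suppose that the density of $\nu$ vanishes at some $E>0$. We shall see that
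moving finitely many added sensors then has almost no effect on the
eigenvalue count above $E$. On the other hand, two particular arrangements of
them give different counts.

By part~(ii), $|\lambda-E|^{-1}$ is $\nu$-integrable. For $\eta>0$ put
\[
G=(A-E-\ii\eta)^{-1},\qquad g_\eta(\lambda)=\re(\lambda-E-\ii\eta)^{-1}.
\]
``Eventually'' will mean for all sufficiently small $\eta$ and all
$n\ge n_0(\eta)$. If first $n\to\infty$ and then $\eta\to0$, we have
\begin{equation}\label{eq:G}
\tfrac1n\EE\Tr|G|=O(1),\qquad\tfrac1n\EE\Tr\im G\to0 .
\end{equation}
Moreover, $g_\eta$ converges in $L^1(\nu)$ as $\eta\to0$.

{\em Step 1: local negative directions.} With probability bounded below,
$\mathbf v(0)^\dagger A\mathbf v(0)=\sum_jS(x_j)^2\le E/4$. To see this,
require a long fixed interval around $0$ to be empty and use Markov's
inequality. On this event, the spectral measure of $A$ at $\mathbf v(0)$
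gives mass at least $1/2$ to $[0,E/2]$. By rotation invariance and weak
convergence, $c_3:=\nu([0,E/2])>0$. On $[0,E/2]$ we have $g_\eta\le-1/(2E)$
if $\eta\le E/2$.

Divide the basis $\mathbf v(0),\ldots,\mathbf v(n-1)$ into consecutive blocks
of length $L\ge2$, with one remainder. Let $\mathcal P$ delete the matrix
entries outside the diagonal blocks. In this basis, an entry $A_{ab}$ with
$a\ne b$ has mean zero and variance
$\rho\int S(x-a)^2S(x-b)^2\dd x\le C|a-b|^{-2}$. Writing $\|\cdot\|_p$ for
the Schatten norms, we get $\EE\|A-\mathcal PA\|_2^2\le Cn(\log L)/L$ for
$n\ge L$. The map $\mathcal P$ is a contraction for $\|\cdot\|_1$ and an
orthogonal projection for $\|\cdot\|_2$. A Lipschitz function of Hermitian
matrices keeps its Lipschitz constant in $\|\cdot\|_2$. Hence, for any
$\eta_0>0$,
\[
\|g_\eta(A)-\mathcal Pg_\eta(A)\|_1\le2\|(g_\eta-g_{\eta_0})(A)\|_1
+\sqrt n\,\eta_0^{-2}\|A-\mathcal PA\|_2 .
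\]
Choose $\eta_0$ small, and then $L\ge16/c_3$ large, so that the mean of the
right side is eventually at most $c_3n/(16E)$.

Let $\varphi$ equal $1$ up to $-1/(2E)$, equal $0$ from $-1/(4E)$ on, and be
linear in between. By Lidskii's inequality~\cite{Bhatia},
$|\Tr\varphi(X)-\Tr\varphi(X')|\le4E\|X-X'\|_1$ for Hermitian $X,X'$. So
eventually $\EE\Tr\varphi(\mathcal Pg_\eta(A))\ge2c_3n/3$. Let $Z$ be the
number of eigenvalues below $-1/(4E)$ of the first block of $g_\eta(A)$. All
full blocks have the same law. Therefore, eventually,
\begin{equation}\label{eq:Z}
\EE Z\ge c_3L/2\ge8 .
\end{equation}

{\em Step 2: two arrangements.} Let $m=\lceil8E\rceil$ and $k=mL$. For
$y\in\RR^k$, let $V_y$ have the columns $\mathbf v(y_j)$, and set
$A_y=A+V_yV_y^\dagger$. Define
\[
\Phi(y)=\frac1\pi\Tr\Bigl[\arctan\frac{A_y-E}\eta-\arctan\frac{A-E}\eta\Bigr].
\]
Following the argument of
$\det(A+sV_yV_y^\dagger-E-\ii\eta)$ from $s=0$ to $s=1$ shows that
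\[
\Phi(y)=\frac1\pi\sum_{i=1}^k\arg z_i,\qquad\arg z_i\in[0,\pi],
\]
where the $z_i$ are the eigenvalues of $1+V_y^\dagger GV_y$. In particular,
$0\le\Phi\le k$.

Let $y^0=0$, and let $y^1$ contain $m$ copies of each of $0,\ldots,L-1$. Put
$X_s=1+V_{y^s}^\dagger g_\eta(A)V_{y^s}$ for $s=0,1$. At least $k-1$
eigenvalues of $X_0$ equal $1$, and at least $Z$ eigenvalues of $X_1$ are at
most $-1$. For $\zeta\in[-\delta,\delta]^k$ with $\delta\le1$, set
\[
\Delta=\max_{s=0,1}\|1+V_{y^s+\zeta}^\dagger GV_{y^s+\zeta}-X_s\| .
\]
The eigenvalues of a Hermitian $k\times k$ matrix and of any perturbation of
norm $\Delta$ can be matched within $(2k-1)\Delta$~\cite[Ch.~VI]{Bhatia}.
Thus $\Delta\le1/(4k^2)$ implies $\Phi(y^0+\zeta)\le2$ and
$\Phi(y^1+\zeta)\ge Z/2$.

By rotation invariance, $\EE|G|$ and $\EE\im G$ are diagonal in the standard
basis. The entries of $\mathbf v(x)$ have modulus $n^{-1/2}$, and they change
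by at most $\pi\delta n^{-1/2}$ when $x$ moves by at most $\delta$. The
Cauchy--Schwarz inequality therefore gives
\[
\EE\Delta\le Ck\bigl(\tfrac1n\EE\Tr\im G+\tfrac\delta n\EE\Tr|G|\bigr).
\]
Let $\mathcal B$ be the event that $I=[-1,L]$ contains at most $k'$ of the
original sensors. By \eqref{eq:G}, we can fix $\delta$ and $k'$ so that
eventually $\PP(\mathcal B^c)+\PP(\Delta>1/(4k^2))\le1/(2k)$. With
\eqref{eq:Z} and $Z\le k$, this gives, eventually and uniformly in $\zeta$,
\begin{equation}\label{eq:jump}
\EE\bigl[1_{\mathcal B}\bigl(\Phi(y^1+\zeta)-\Phi(y^0+\zeta)\bigr)\bigr]
\ge\tfrac12\EE Z-2-1\ge1 .
\end{equation}

{\em Step 3: the contradiction.} Let
$u_y(x)=\mathbf v(x)^\dagger\im(A_y-E-\ii\eta)^{-1}\mathbf v(x)$, and let $u$
be the same function with no added sensors. Then
$\partial\Phi/\partial y_j=u_y'(y_j)/\pi$. Integrate along the segment from
$y^0+\zeta$ to $y^1+\zeta$ in \eqref{eq:jump}, and average over $\zeta$. With
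constants independent of $\eta$ and $n$, we get
\[
1\le C\int_{I^k}\EE\bigl[1_{\mathcal B}\sup_I|u_y'|\bigr]\dd y
\le C\rho^{-k}(k+k')^k\,\EE\sup_I|u'| .
\]
The second inequality is the Mecke formula for the Poisson process.

The function $u$ is a nonnegative trigonometric polynomial with angular
frequencies below $2\pi$, and $\int_0^nu=\Tr\im G$. Also
$\sup_I|u'|\le\int_I(|u'|+|u''|)$. Rotation invariance and Bernstein's
inequality in $L^1$ give $\EE\sup_I|u'|\le\frac Cn\EE\Tr\im G$. This tends to
$0$ by \eqref{eq:G}, a contradiction. Part~(iii) follows, and the proof of
Theorem~\ref{thm:main} is complete.

\section{Conclusions}

For independent uniform sensors on the circle and every ratio $\beta>0$, the
law with the moments \eqref{eq:moments} has a smooth, strictly positive
density on $(0,\infty)$. The oscillations seen in simulations therefore
cannot develop into atoms, cusps or gaps at positive eigenvalues. Our
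argument gives neither a closed form for $f_\beta$ nor its real analyticity.
It also relies on identities for the one-dimensional Dirichlet kernel, so
multidimensional fields would need a new construction.

\appendices

\section{Reciprocity for the constraints}\label{app:even}

We prove Lemma~\ref{lem:even}. For a bounded set $X\subset\RR^k$ and a
polynomial $\varphi$ of degree at most $D$, let $L_X(n)$ be the sum of
$\varphi$ over $X\cap\frac1n\ZZ^k$. We use the weighted Ehrhart--Macdonald
theorem~\cite[Sec.~4]{BV}: if $F$ is a polytope with integer vertices and
relative interior $F^\circ$, then $L_F$ and $L_{F^\circ}$ are Laurent
polynomials in $n$ with exponents between $-D$ and $\dim F$, and
$L_{F^\circ}(-n)=(-1)^{\dim F}L_F(n)$. We need a half-open version, in the
spirit of Stanley's reciprocal domains~\cite{Stanley}.

Write \eqref{eq:constraints} as $\mathcal A\xi=\mathbf m$. The matrix
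$\mathcal A$ is the incidence matrix of a connected directed multigraph on
the blocks of $\tau$. So it is totally unimodular and, as also shown
in~\cite{NCV}, has rank $|\tau|-1$. Its kernel has dimension $d=k-|\tau|+1$
and contains the all-ones vector $\one$. The polytope
$\Pi=\{x\in[0,1]^k:\mathcal Ax=\mathbf m\}$ has integer vertices. Put
\[
X=\Pi\cap[0,1)^k,\qquad X'=\Pi\cap(0,1]^k .
\]
The set $X$ is a disjoint union of relative interiors of faces of $\Pi$.
Hence
\[
L_X(-n)=\sum_{F:\,F^\circ\subset X}(-1)^{\dim F}L_F(n).
\]
The total weight of a point $x\in\Pi$ in this sum is the compactly supported
Euler characteristic of the cone
\[
\{z\in\ker\mathcal A:\ z_i\ge0\text{ if }x_i=0,\ \ z_i<0\text{ if }x_i=1\}.
\]
If some $x_i=0$, each line parallel to $\one$ meets the cone in the empty
set, a half-open interval or a closed half-line. These all have
characteristic $0$, so the weight is $0$. Otherwise the cone is open, convex
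and contains $-\one$, so the weight is $(-1)^d$. Thus
\begin{equation}\label{eq:recip}
L_X(-n)=(-1)^dL_{X'}(n).
\end{equation}

With $y=1/n$, the quantity in the lemma is
\[
R(y)=y^d\sum_{x\in X\cap y\ZZ^k}\phi\bigl(x+\tfrac{y-1}2\one\bigr).
\]
Write $\phi(x+\frac{y-1}2\one)=\sum_jy^j\varphi_j(x)$, with
$\deg\varphi_j\le D-j$. It follows that $R$ is a polynomial in $y$ of degree
at most $d+D\le k+D$. Applying \eqref{eq:recip} to each $\varphi_j$ gives
\[
R(-y)=y^d\sum_{x\in X'\cap y\ZZ^k}\phi\bigl(x-\tfrac{y+1}2\one\bigr).
\]
The map $x\mapsto x-y\one$ is a bijection from $X'\cap y\ZZ^k$ onto
$X\cap y\ZZ^k$. Hence $R(-y)=R(y)$. \hfill$\blacksquare$

\section{Extrapolation to the infinite network}\label{app:extra}

We prove Lemma~\ref{lem:extra}. We use two standard facts~\cite{Boas}. If an
entire function $g$ of exponential type at most $s$ is bounded on $\RR$, with
supremum $\|g\|$, then $\|g'\|\le s\|g\|$ (Bernstein's inequality) and
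$|g(z)|\le\|g\|\ee^{s|\im z|}$.

\subsection{From the nodes to the real line}

Let $\delta=\delta_0/q$, with a small absolute constant $\delta_0\le1$. The
function
\[
\Theta(\varphi)=P(\delta\sin\varphi)\cos^{2q}\varphi
\]
is an even, $\pi$-periodic trigonometric polynomial of degree at most $3q$.
Call $\varphi\in(-\pi/2,\pi/2)$ a {\em node} if $1/(\delta\sin\varphi)$ is an
odd integer. At nodes $|\Theta|\le1$, because $P$ is even. For $0<s\le\delta$
there is an odd $n$ with $0\le s-1/n\le2\delta^2$. So every $\varphi$ with
$0<|\varphi|\le\pi/2-1/5$ is within $C\delta$ of a node of no larger modulus.
Fix $\delta_0$ so that $C\delta\le1/(8q)$.

The function $\Theta$ vanishes to order at least $2q$ at $\pm\pi/2$. Within
$1/5$ of these points, Taylor's formula and Bernstein's inequality give
\[
|\Theta|\le\|\Theta\|\frac{(3q/5)^{2q}}{(2q)!}
\le\Bigl(\frac{3\ee}{10}\Bigr)^{2q}\|\Theta\| .
\]
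As $3\ee/10<1$, the maximum of $|\Theta|$ is attained in
$|\varphi|\le\pi/2-1/5$. Bernstein's inequality gives
$\|\Theta\|\le1+\frac38\|\Theta\|$, and hence $\|\Theta\|\le2$.

\subsection{From exponential decay to the value at zero}

Let $g(z)=\Theta(z/q)$. It is even and of exponential type at most $3$, with
$\|g\|\le2$ and $g(0)=P(0)$. Suppose that $u/q$ is the node belonging to
$\pm n$. Then $q^2/n=\delta_0q|\sin(u/q)|$ lies between $\delta_0|u|/2$ and
$|u|$. If also $|u|\le U$, the hypothesis gives
$|g(u)|\le\ee^{-c_0\delta_0|u|/2}$.

Put $\Lambda=\max(2\ee,\pi/(c_0\delta_0))$ and $J=\lfloor U/\Lambda\rfloor$.
We may assume that $J$ is large, since $|P(0)|\le1$. Define
\[
\Omega(z)=\Bigl(\frac{\sin(z/J)}{z/J}\Bigr)^J
\prod_{j=1}^J\Bigl(1-\frac{\ii z}{\Lambda j}\Bigr).
\]
For real $u$, the product formula for $\sinh$ gives
$|\Omega(u)|\le\ee^{\pi|u|/(2\Lambda)}$. For $|u|\ge\Lambda J$ we also have
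\[
|\Omega(u)|\le\Bigl(\frac J{|u|}\Bigr)^J\frac{(2|u|/\Lambda)^J}{J!}
\le\Bigl(\frac{2\ee}\Lambda\Bigr)^J\le1 .
\]
Thus $g\Omega$ is bounded on $\RR$, and every real point is within $1/8$ of a
point where $|g\Omega|\le2$. Its type is at most $4$. Bernstein's inequality
gives $\|g\Omega\|\le4$, and so $|g(z)\Omega(z)|\le4\ee^{4|\im z|}$.

Let $J_0=\lfloor\eta J\rfloor$, where $\eta=\eta(\Lambda)>0$ is so small that
$\Lambda^2\eta\le(\log2)/4$ and, for large $J$,
$\sum_{J_0<j\le J}1/j\ge8\Lambda$. Consider $z$ with $|z|=\Lambda J_0$ and
$s=\im z\ge0$. Then
\[
\Bigl|1-\frac{\ii z}{\Lambda j}\Bigr|\ge\sqrt2\quad(j\le J_0),\qquad
\Bigl|1-\frac{\ii z}{\Lambda j}\Bigr|\ge1+\frac s{\Lambda j}
\ge\ee^{s/(2\Lambda j)}\quad(j>J_0).
\]
Since $|\sin w/w|\ge\ee^{-|w|^2}$ for $|w|\le1$, it follows that
\[
|\Omega(z)|\ge\ee^{-\Lambda^2J_0^2/J}\,2^{J_0/2}\,\ee^{4s}
\ge2^{J_0/4}\ee^{4s}.
\]
So $|g|\le4\cdot2^{-J_0/4}$ on the upper half of the circle
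$|z|=\Lambda J_0$. Because $g$ is even, the bound holds on the whole circle.
The maximum principle gives $|P(0)|\le4\cdot2^{-J_0/4}\le C\ee^{-cU}$.
\hfill$\blacksquare$

\end{document}
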